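# Invariance Principles and Non-Uniform Observability in Switched Systems, with Sharp Growth Rates for the Observation Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariance principle of Lee, Tan, Su and Mareels for switched nonlinear time-varying (NLTV) systems requires every bounded limiting zeroing-output solution to lie in the target set. This paper replaces that requirement by weak observability of order $d$ through finitely many channels. Each channel may see only part of the state, and may be active briefly and after long gaps. Under ultimate boundedness, an output convergence condition and a stability condition on the partially observed sets, the target is uniformly attractive in a clock computed from the switching signal. One permanently active channel gives back the earlier theorem.

Suppose also that the target is Lyapunov stable and the output energy is bounded. If jointly observing channels are each active for a time $\tau_k$ in successive windows of length $T_k\ge1$, then solutions converge, without dwell time, whenever
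$$\sum_k\min\big\{\tau_k^{2d+1}T_k^{-2d},\ T_k^{-d/(d+1)}\big\}=\infty. \tag{$*$}$$
For every $d\ge1$, and in the range $T_k\ge3$, $\tau_k\le T_k/3$, no weaker condition on $(T_k,\tau_k)$ suffices. In the same range, $(*)$ with $d=1$ is the exact worst-case condition for consensus of three or more nonholonomic robots over undirected graphs, under a distributed law with sufficiently fast triangular excitation.

## I. Introduction

The LaSalle invariance principle [2] and its integral form [3] deduce convergence from two facts: an output dies out, and a motion with zero output must lie in the target set. For switched systems this reasoning was developed mainly under dwell-time conditions; see, for example, [6], [7], [8]. Dwell time was removed in [4], [5] for uniformly stable equilibria. Lee, Tan, Su and Mareels [1, Theorem 1] then treated an arbitrary closed set $\Omega$. They showed that ultimate boundedness, an output convergence condition and weak observability (WO) make $\Omega$ uniformly globally attractive.

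WO is a uniform property. In a network it leads to joint connectivity on windows of one fixed length, and it fails if outages become arbitrarily long. WO is also necessary for uniform attractivity in ordinary time (Remark 1). A principle that goes further must therefore measure time by the amount of observation received.

Non-uniform results are known for particular classes of systems.

- Single integrators with reciprocal links agree as soon as the links of infinite total weight form a connected graph [10], [11].
- For an oscillator with one intermittent damper, the classical test is divergence of the sum of the cubes of the damping periods [12], [13]. Series tests of this kind for linear dissipative systems are in [14].
- Sufficient conditions for linear gradient flows without persistent excitation are in [15], [16].
- Linear switched systems with a common weak quadratic Lyapunov function are treated in [9], under separation conditions on the undamped subspaces.

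These results do not determine how fast the windows may grow when several channels must cooperate and there is no dwell time. The difficulty is that short bursts of one channel can move the state at little cost in output energy. They can thereby undo what another channel has achieved.

The contributions of this paper are:

1. An invariance principle with channelwise observability, which strictly contains [1, Theorem 1] (Theorem 1, Corollary 1, Remark 4). Its one additional stability assumption is vacuous in the setting of [1].
2. The explicit test $(*)$, a version with shrinking dwell times, and a Lie-derivative test for the order $d$ (Corollary 3, Proposition 2).
3. For each $d\ge1$, one fixed system for which the test is necessary as well as sufficient, in the range given in the abstract (Theorem 2). Necessity concerns the class of all signals with the given window data, not each individual signal.
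4. For the robots of [1], a controller that needs no bound on the connectivity window, an exponential estimate in the clock, and the corresponding exact condition (Theorem 3).

Several ideas are borrowed. The compactness argument comes from [1], [4]. The power $2d+1$ is familiar from single-channel damping [12], [13], [14]. Separating the channels that almost fix the current state from the others follows the theory of paracontractions [17]. Steering a state by many nearly lossless projections is the inverse Zeno effect [18]. The principle itself, the barrier $T_k^{-d/(d+1)}$ and its optimality appear to be new.

Section II contains preliminaries, Section III the main results, Section IV the application and Section V the conclusion. The results of Section III are proved in the Appendix.

**Notations**

1. $\|u\|_M$ is the Euclidean distance from $u$ to a set $M$, and $B_r$ is the closed ball of radius $r$ about the origin.
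2. $|F|$ is the Lebesgue measure of $F\subseteq\mathbb R$. For $I=[s,t]$, put $I^{+L}=[s-L,t+L]$.
3. $\mathbf n(\theta)=(\cos\theta,\sin\theta)^{\mathsf T}$, $R$ is the planar rotation by $\pi/2$, $\mathbf 1=(1,\dots,1)^{\mathsf T}$, and $0^0=1$.

## II. Preliminaries

### A. Switched NLTV Systems and Stability

The setting is that of [1]. Consider
$$\dot x=f(t,x,\lambda),\qquad y=h(t,x,\lambda), \tag{1}$$
with $t\ge0$ and $(x,\lambda)\in\chi\subseteq\mathbb R^p\times\Lambda$, where $\Lambda$ is finite. Switching signals are piecewise constant and right-continuous, with finitely many jumps in bounded intervals. In each mode, $f$ and $h$ are Carathéodory functions. For each $r$, $f$ is bounded for $x\in B_r$, uniformly in $t$ outside a null set.

Let $\Phi$ be a set of forward complete solution pairs $(x,\lambda)$, each defined on some $[\mathrm{Ini}(x),\infty)$. Let $\Omega$ be a nonempty closed set. Along a pair, write $E(J)=\int_J\|y\|^2$ for the output energy on $J$. A pair is *$r$-bounded from $s$* if $s\ge\mathrm{Ini}(x)$ and $x(t)\in B_r$ for all $t\ge s$. All properties below refer to the pairs in $\Phi$.

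**Definition 1.**

1. $\Phi$ is *uniformly globally ultimately bounded* (UGUB) if for each $r_0$ there are $T_0,r>0$ such that $\|x(s)\|\le r_0$ makes the pair $r$-bounded from $s+T_0$.
2. $\Omega$ is *uniformly ultimately Lyapunov stable* (UULS) if for all $r,\varepsilon>0$ there are $T,\delta>0$ with the following property. If a pair is $r$-bounded from $s\ge\mathrm{Ini}(x)+T$ and $\|x(s)\|_\Omega<\delta$, then $\|x(t)\|_\Omega<\varepsilon$ for all $t\ge s$.
3. $\Omega$ is *uniformly globally attractive* (UGA) if for all $r,\varepsilon>0$ there is $K>0$ such that $\|x(s)\|\le r$ and $t-s\ge K$ imply $\|x(t)\|_\Omega<\varepsilon$.

### B. Limiting Zeroing-Output Solutions

**Definition 2** ([1], [4])**.** A continuous $\bar x:\mathbb R\to\mathbb R^p$ is a *limiting zeroing-output solution* if there are $(x_n,\lambda_n)\in\Phi$, with outputs $y_n$, and times $t_n\ge\mathrm{Ini}(x_n)+2n$ such that $x_n(\cdot+t_n)\to\bar x$ locally uniformly and $y_n(\cdot+t_n)\to0$ almost everywhere. The set $\Omega$ is *WO* if every bounded such $\bar x$ has $\bar x(0)\in\Omega$.

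**Proposition 1** ([1, Theorem 1])**.** *Suppose that $\Phi$ is UGUB, that $\Omega$ is WO, and that the following holds.*

*(C) For all $r,\varepsilon>0$ there are $T,\delta>0$ and $\alpha:\mathbb N\to\mathbb N$ with this property for each $n$. If a pair is $r$-bounded from $s_0\ge\mathrm{Ini}(x)+T$ and $\|x(s')\|_\Omega\ge\varepsilon$ for some $s'\ge s_0+\alpha(n)$, then some $s\ge s_0+2n$ has $\|x(s)\|_\Omega\ge\delta$ and $E([s-n,s+n])\le1/n$.*

*Then $\Omega$ is UGA.*

**Remark 1.** Conversely, if $\Omega$ is UGA, then (C) holds vacuously for large $\alpha$. WO holds too, because $x_n(t_n-K)$ eventually lies in a ball that does not depend on $K$. So no weakening of these two hypotheses can give UGA in further cases.

### C. Channels and the Observation Clock

Fix an integer $d\ge0$ and a set $\mathcal E$ of $m\ge1$ *channels*. A channel $e$ consists of a set of modes $\Lambda_e\subseteq\Lambda$ and a nonempty closed set $M_e\subseteq\mathbb R^p$. The set $M_e$ represents the states that $e$ cannot see.

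For nonempty $Z\subseteq\mathcal E$, put $M_Z=\bigcap_{e\in Z}M_e$, and call $Z$ *observing* if $M_Z\subseteq\Omega$. It is assumed that $\mathcal E$ is observing.

Given $\lambda$, let $a_e(t)=1$ if $\lambda(t)\in\Lambda_e$, in which case $e$ is *active*. Otherwise, and before the initial time, let $a_e(t)=0$. Define
$$\mu_e(t)=\int_{t-1}^{t+1}a_e,\qquad A_e(J)=\int_Ja_e,\qquad O_e(J)=\int_Ja_e\,\mu_e^{2d}. \tag{2}$$
Here $A_e$ measures activity and $O_e$ measures observation. An isolated burst of length $\ell\le1$ adds $\ell$ to $A_e$ and $\ell^{2d+1}$ to $O_e$.

**Definition 3.** The *weight* $w(I)$ of $I=[s,t]$ is the largest $w\in[0,1]$ such that

- (W1) the set $\{e:O_e(I)\ge w\}$ is observing;
- (W2) for all $e$ and all $u\in I$, $O_e([s,u])<w$ implies $wA_e([s,u])\le1$.

The *clock* $\mathcal C_\lambda(s,t)$ is the supremum of $\sum_kw(I_k)$ over finite families of non-overlapping compact intervals $I_k\subseteq[s,t]$ of length at least $1$. The set $\Omega$ is *UGA in the clock* if Definition 1(3) holds with $\mathcal C_\lambda(s,t)\ge K$ in place of $t-s\ge K$.

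The largest $w$ exists, since both conditions hold at $w=0$ and pass to increasing limits. The clock does not depend on the state. Since weights are at most $1$,
$$\mathcal C_\lambda(s,t)\le t-s,\qquad \mathcal C_\lambda(s,t)\le\mathcal C_\lambda(s',t)+s'-s+1\quad(s\le s'\le t). \tag{3}$$

## III. A Non-Uniform Invariance Principle for Switched NLTV Systems

### A. Channelwise Weak Observability and the Invariance Principle

**Definition 4.** The set $M_e$ is *WO of order $d$ through $e$* if $\bar x(0)\in M_e$ for every bounded limiting zeroing-output solution generated by sequences that also satisfy
$$\int_{t_n-n}^{t_n+n}\|y_n\|^2<\frac1n\,\mu_{e,n}(t_n)^{2d+1}\quad\text{for all }n. \tag{4}$$
Here $\mu_{e,n}$ is computed from $\lambda_n$.

This asks less than WO. Only times near the activity of $e$ are tested, and $M_e$ may be much larger than $\Omega$.

The first assumption says that a solution near $M_Z$ stays near it unless output is produced. Outputs count to first order only while a channel outside $Z$ is active. Put
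$$\Delta_Z(s,t)=\int_s^t\Big(\|y\|^2+\sum_{e\notin Z}a_e\|y\|\Big). \tag{5}$$

**Assumption 1.** For all $r,\varepsilon>0$ there is $\delta>0$ with the following property for every nonempty, non-observing $Z$. If a pair is $r$-bounded from $s$, $\|x(s)\|_{M_Z}\le\delta$, $t\ge s$ and $\Delta_Z(s,t)\le\delta$, then $\|x(t)\|_{M_Z}\le\varepsilon$.

The second assumption is the counterpart of (C).

**Assumption 2.** For all $r,\varepsilon>0$ there are $T,\delta>0$ and $\alpha:\mathbb N\to\mathbb N$ with the following property for each $n$. Suppose that a pair is $r$-bounded from $s_0\ge\mathrm{Ini}(x)+T$, and that $\|x(s')\|_\Omega\ge\varepsilon$ for some $s'$ with $\mathcal C_\lambda(s_0,s')\ge\alpha(n)$. Then there is a compact interval $I\subseteq[s_0+2n,\infty)$ such that $\|x\|_\Omega\ge\delta$ on $I$ and $E(I^{+n})<w(I)/n$.

**Theorem 1.** *Suppose that $\Phi$ is UGUB, that each $M_e$ is WO of order $d$ through $e$, and that Assumption 1 holds. Then $\Omega$ is UGA in the clock if and only if Assumption 2 holds.*

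The core of the proof is the next inequality, whose constants do not depend on the length of the window.

**Lemma 1.** *Suppose that each $M_e$ is WO of order $d$ through $e$ and that Assumption 1 holds. For all $r,\delta>0$ there are $L\in\mathbb N$ and $c>0$ such that*
$$E(I^{+L})\ge c\,w(I) \tag{6}$$
*whenever a pair is $r$-bounded from $s_0$, $I\subseteq[s_0+2L,\infty)$ is a compact interval, and $\|x\|_\Omega\ge\delta$ on $I$.*

**Remark 2.** Assumption 1 cannot be omitted. Let $M_1,M_2$ be the coordinate axes of the plane, $\Omega=\{0\}$ and $h\equiv0$. Let $\Phi$ consist of one periodic pair moving on the unit circle. Let the two channels be active in turn, with $x$ resting on $M_e$ at all times within distance $1$ of the activity of $e$. All other hypotheses hold and the clock diverges, but $x$ does not converge to $\Omega$.

### B. Some Special Cases

**Corollary 1.** *Take one channel, with $\Lambda_e=\Lambda$ and $M_e=\Omega$. Then $\mathcal C_\lambda(s,t)=\lfloor t-s\rfloor$, Assumption 1 is vacuous, WO implies WO of order $d$, and (C) implies Assumption 2. Hence Theorem 1 contains Proposition 1.*

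**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that $\Omega$ is UULS. Suppose also that for each $r$ there is $H$ such that $E([s,\infty))\le H$ for every pair that is $r$-bounded from $s$. Then $\Omega$ is UGA in the clock.*

The clock can be estimated from three sequences. Let $T_k\ge1$, $\tau_k>0$ and $\sigma_k\in[0,1]$ for $k\ge0$. Let $t_0$ be the initial time, and put $t_{k+1}=t_k+T_k$. A signal has *profile* $(T_k,\tau_k,\sigma_k)$ if, for every $k$,

- (P1) the channels with $A_e([t_k,t_{k+1}])\ge\tau_k$ form an observing set;
- (P2) each time in $[t_k,t_{k+1})$ at which a channel is active lies in an interval of length $\sigma_k$ on which that channel is active.

The choice $\sigma_k=0$ imposes no dwell time. Define
$$w_k=\min\Big\{\tau_k\max\big(\sigma_k,\ \tau_k/T_k\big)^{2d},\ \ \max\big(\sigma_k,\ T_k^{-1/(d+1)}\big)^{d}\Big\}. \tag{7}$$
For $\sigma_k=0$, these are the terms of $(*)$.

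**Corollary 3.** *A signal with profile $(T_k,\tau_k,\sigma_k)$ satisfies $w([t_k,t_{k+1}])\ge4^{-d}w_k$. Hence, under the hypotheses of Corollary 2, $\sum_kw_k=\infty$ implies $x(t)\to\Omega$ for every pair with this profile.*

Definition 4 can be checked on a common zeroing-output system, in the sense of [1, Remark 5].

**Proposition 2.** *Let $\chi=\mathbb R^p\times\Lambda$. Let $f_0(t,u)$ and $h_e(t,u)$ be measurable in $t$, and bounded and Lipschitz in $u$ on each ball, uniformly in $t$. Suppose that on each ball there is a constant $C$ with*
$$\|f(t,u,\zeta)-f_0(t,u)\|\le C\|h(t,u,\zeta)\|\ \ (\zeta\in\Lambda),\qquad \|h_e(t,u)\|\le C\|h(t,u,\zeta)\|\ \ (\zeta\in\Lambda_e). \tag{8}$$
*Then $M_e$ is WO of order $d$ through $e$ under either of the following conditions.*

*a) For all $r,\eta>0$ there is $\kappa>0$ such that, for all $t\ge1$, every solution $\xi:[t-1,t+1]\to B_r$ of $\dot\xi=f_0(\cdot,\xi)$ with $\|\xi(t)\|_{M_e}\ge\eta$ satisfies*
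$$\int_F\|h_e(s,\xi(s))\|^2ds\ge\kappa|F|^{2d+1}\quad\text{for all measurable }F\subseteq[t-1,t+1]. \tag{9}$$

*b) $f_0$ and $h_e$ are smooth and time-invariant, and $M_e=\{u:L_{f_0}^kh_e(u)=0,\ 0\le k\le d\}$ is invariant under $f_0$ in both time directions.*

**Remark 3.** For example, let $\dot x=(S-\sum_ea_eC_e^{\mathsf T}C_e)x$ with $S$ skew-symmetric, and let $y=(a_eC_ex)_e$. Take for $M_e$ the unobservable subspace of $(C_e,S)$, and put $\Omega=M_{\mathcal E}$. Condition b) holds when $d+1$ is the largest observability index. The other hypotheses of Corollary 2 follow by differentiating $\|x(t)-\exp(S(t-s))x^*\|^2$ for $x^*\in M_Z$.

### C. Optimality of the Series Condition

Let $\Lambda$ be a finite set of weighted undirected graphs on $\{1,\dots,N\}$. The channels are the pairs $e=\{i,j\}$ with $i<j$. The weight $b_e(\zeta)=b_{ij}(\zeta)=b_{ji}(\zeta)\ge0$ is positive exactly when $e$ is an edge of $\zeta$, and these modes form $\Lambda_e$. Write $z_e=z_i-z_j$.

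Fix $k_v,\omega_0>0$. Let $P$ be the triangular wave with $P(0)=0$ and $\dot P(t)=\omega_0(-1)^{\lfloor t\rfloor}$. For $u=\rho\,\mathbf n(\psi)$ with $\rho\ge0$, put $\varphi=P(t)-\psi$ and
$$G(t,u)=|\cos\varphi|^{2d}\,u+|\cos\varphi|^{d-1}\cos\varphi\,\sin\varphi\;Ru .$$
For $d\ge1$, consider
$$\dot z_i=-k_v\sum_{j\ne i}b_{ij}(\lambda)\,G(t,z_i-z_j),\qquad z_i\in\mathbb R^2. \tag{10}$$
Let $M_e=\{z:z_e=0\}$ and $\Omega=M_{\mathcal E}$. A set of edges is then observing exactly when it connects all vertices. Let $\Phi$ consist of all solution pairs on $[0,\infty)$.

On an interval of length $2$, $P$ has at most three affine pieces. There the set $\{|\cos(P-\psi)|\le\eta\}$ has measure at most $C\eta$, with $C$ depending only on $\omega_0$. Taking $\eta=|F|/(2C)$ gives $\kappa>0$ with
$$\int_F|\cos(P(s)-\psi)|^{2d}ds\ge\kappa|F|^{2d+1} \tag{11}$$
for every $\psi$ and every measurable subset $F$ of such an interval.

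**Theorem 2.** *Let $d\ge1$, $N\ge3$ and $\omega_0\ge6\pi$, and let every graph on $N$ vertices occur in $\Lambda$.*

*1) With a suitable output, system (10) satisfies the hypotheses of Corollary 2.*

*2) Suppose that*
$$T_k\ge3,\qquad0<\tau_k\le T_k/3,\qquad0\le\sigma_k\le\min(1,\tau_k). \tag{12}$$
*Then all solutions of (10), under all signals with profile $(T_k,\tau_k,\sigma_k)$, converge to $\Omega$ if and only if $\sum_kw_k=\infty$.*

Some upper bound on $\tau_k/T_k$ is needed in part 2. If $\tau_k=T_k$, a fixed connected graph is active throughout each window, and the clock diverges for any $T_k$.

## IV. Application to Consensus of Nonholonomic Mobile Robots

### A. Problem Statement and Controller Design

Consider $N\ge2$ robots
$$\dot z_i=v_i\,\mathbf n(\theta_i),\qquad\dot\theta_i=\omega_i,$$
with positions $z_i\in\mathbb R^2$ and headings $\theta_i\in\mathbb R$. They communicate over the graphs of Section III-C. As in [1], the aim is to keep $x=(z,\theta)$ bounded and to drive it to the subspace $\Omega$ on which all positions and all headings agree. With $k_v,k_w,\omega_0>0$, take
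$$v_i=-k_v\sum_{j\ne i}b_{ij}(\lambda)\,\mathbf n(\theta_i)^{\mathsf T}(z_i-z_j),\qquad\omega_i=\dot P(t)-k_w\sum_{j\ne i}b_{ij}(\lambda)(\theta_i-\theta_j). \tag{13}$$
The feedback terms are those of [1]. The excitation in [1] is built from an upper bound on the connectivity window, whereas $P$ does not depend on the network.

Put $\theta_e=\theta_i-\theta_j$, $M_e=\{x:z_e=0,\ \theta_e=0\}$ and $d=1$. Let $\hat z$ and $\hat\theta$ be the deviations from the averages, so that $\|x\|_\Omega^2=\|\hat z\|^2+\|\hat\theta\|^2$.

**Theorem 3.** *Under (13), all solutions are forward complete and bounded, and the following hold.*

*1) For each $\Theta>0$ there are $K,\beta>0$ such that, for every switching signal,*
$$\|x(t)\|_\Omega\le K\exp\big(-\beta\,\mathcal C_\lambda(s,t)\big)\,\|x(s)\|_\Omega$$
*whenever $t\ge s\ge0$ and $\|\hat\theta(s)\|\le\Theta$. In particular, consensus is reached under every signal that has a profile with $\sum_kw_k=\infty$.*

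*2) Let $N\ge3$ and $\omega_0\ge6\pi$, let every graph occur in $\Lambda$, and let (12) hold. If $\sum_kw_k<\infty$, then consensus fails for some initial state and some signal with that profile.*

**Remark 4.** Without dwell time, the condition reads
$$\sum_k\min\big\{\tau_k^3/T_k^2,\ T_k^{-1/2}\big\}=\infty .$$
Under the restrictions of part 2, for $T_k$ of order $k^a$, it gives the following thresholds.

| Activity of a connected set of links in each window | Consensus is guaranteed exactly for |
|---|---|
| a fixed total time, no dwell time | $a\le1/2$ |
| one third of the window, no dwell time | $a\le2$ |
| a fixed total time, fixed dwell time | all $a$ |

The connectivity assumption of [1] gives a constant profile. Part 1 then yields exponential convergence, where [1, Theorem 2] yields attractivity.

Theorem 3 also covers signals with arbitrarily long periods in which no link is active. Any state can be occupied at the start of such a period, and the positions are frozen during it. For the family of all solutions under such a signal, $\Omega$ is therefore not UGA, and Proposition 1 cannot apply with any output. Thus the inclusion in Corollary 1 is strict.

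### B. Attractivity of $\Omega$ in the Clock

Theorem 3 is proved in six steps. Let $\Phi$ consist of all solution pairs on $[0,\infty)$. For $e=\{i,j\}$ with $i<j$, put $g_e=\mathbf n(\theta_i)^{\mathsf T}z_e$. Let the virtual output have entries $\sqrt{b_e}\,g_e$ and $\sqrt{b_e|\theta_e|}$, so that
$$\|y\|^2=\sum_eb_eg_e^2+\gamma,\qquad\gamma=\sum_eb_e|\theta_e|.$$

*Step 1 – The headings.* Integrability of $\gamma$ is known from [10], and a short proof follows. Let $W=\sum_e|\theta_e|$ and $q_i=\sum_j\operatorname{sgn}(\theta_i-\theta_j)$. Then $\sum_iq_i=0$, and $\theta_i>\theta_j$ implies $q_i-q_j\ge2$. Almost everywhere,
$$\dot W=\sum_iq_i\dot\theta_i=-k_w\sum_eb_e(q_i-q_j)\theta_e\le-2k_w\gamma .$$
Hence $\int_s^\infty\gamma\le W(s)/(2k_w)$. Also, for constant $\theta^*$,
$$\frac12\frac d{dt}\big\|\theta-\theta^*-(P(t)-P(s))\mathbf 1\big\|^2=-k_w\sum_eb_e(\theta_e-\theta_e^*)\theta_e . \tag{14}$$
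Taking $\theta^*$ parallel to $\mathbf 1$ shows that $\|\hat\theta\|$ is nonincreasing and that $\|\theta(t)\|\le\|\theta(s)\|+\omega_0\sqrt N$.

*Step 2 – Boundedness, stability and output energy.* Let $\Pi_i=\mathbf n(\theta_i)\mathbf n(\theta_i)^{\mathsf T}$, so that $\|\Pi_i-\Pi_j\|\le|\theta_e|$. For constant $z^*$,
$$\frac12\frac d{dt}\|z-z^*\|^2=-k_v\sum_eb_e\Big[(z_e-z_e^*)^{\mathsf T}\Pi_iz_e+(z_j-z_j^*)^{\mathsf T}(\Pi_i-\Pi_j)z_e\Big]. \tag{15}$$
If all $z_i^*$ are equal, the right side is at most $-k_v\sum_eb_eg_e^2+\sqrt2\,k_v\gamma\|z-z^*\|^2$. Gronwall's inequality and Step 1 give
$$\|z(t)-z^*\|\le\exp\big(k_vW(s)/k_w\big)\,\|z(s)-z^*\|. \tag{16}$$
The choice $z^*=0$ gives completeness and uniform boundedness. Integrating the same differential inequality then gives the energy bound of Corollary 2. The choice $z^*=z(s)-\hat z(s)$, with Step 1, shows that $\Omega$ is UULS.

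*Step 3 – Assumption 1.* Let the pair be $r$-bounded from $s$. Let $(z^*,\theta^*)$ be the orthogonal projection of $x(s)$ on the subspace $M_Z$. Adding a multiple of $\mathbf 1$ to $\theta^*$ keeps this point in $M_Z$.

Below, $C$ depends only on $r$ and the system. The right side of (14) is at most $C\gamma$, and so is the contribution of the second terms in (15). The first term in (15) contributes $-k_vb_eg_e^2\le0$ if $e\in Z$, and at most $Ca_e\|y\|$ otherwise. Therefore
$$\|x(t)\|_{M_Z}^2\le\|x(s)\|_{M_Z}^2+C\Delta_Z(s,t),$$
which gives Assumption 1.

*Step 4 – Weak observability of order one.* Take $f_0=(0,\dot P\,\mathbf 1)$ and $h_e=(g_e,\theta_e)$. On a ball, $|\theta_e|\le C|\theta_e|^{1/2}$ and $|\mathbf n(\theta_j)^{\mathsf T}z_e|\le|g_e|+C|\theta_e|$. The weights take finitely many values, so (8) holds.

Along a solution $\xi$ of $f_0$, the quantities $z_e$, $\theta_e$ and $\theta_i-P$ are constant. Hence, for some constant $\psi$,
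$$\|h_e\|^2\ge(\|z_e\|^2+\theta_e^2)\cos^2(P-\psi)=2\|\xi\|_{M_e}^2\cos^2(P-\psi).$$
By (11), Proposition 2(a) applies with $d=1$. Corollary 2 now shows that $\Omega$ is UGA in the clock.

*Step 5 – The exponential estimate.* Assume $\Theta\ge1$. Take a ball containing all states with $\|z\|\le1$, $\|\hat\theta\|\le\Theta$ and mean heading in $[0,2\pi]$. Let $K_0$ be the clock threshold for this ball and $\varepsilon=1/2$.

For a fixed signal, a solution remains a solution if the positions are translated or scaled, or if a common multiple of $2\pi$ is added to the headings. Moreover, $(0,\,a\hat\theta+P\mathbf 1)$ is a solution for each constant $a$. Normalizing $\hat z(s)$ and $\hat\theta(s)$ separately in this way gives
$$\|\hat\theta(s)\|\le\Theta,\quad\mathcal C_\lambda(s,t)\ge K_0\quad\Longrightarrow\quad\|x(t)\|_\Omega\le\tfrac12\|x(s)\|_\Omega .$$
If either deviation vanishes at $s$, it stays zero by Steps 1 and 2. The implication can be iterated, because $\|\hat\theta\|$ is nonincreasing.

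Choose a family of intervals in $[s,t]$ with total weight at least $\mathcal C_\lambda(s,t)/2$. Collect them consecutively into groups with weights in $[K_0,K_0+1)$. There are at least $\mathcal C_\lambda(s,t)/(2K_0+2)-1$ complete groups, and each one halves $\|x\|_\Omega$. On the remaining interval, (16) bounds the growth by a factor depending only on $\Theta$ and the system. With Corollary 3, this proves part 1.

*Step 6 – Necessity.* If $\theta(0)=0$, then $\theta_i\equiv P$ for all $i$. For $d=1$, one has $G(t,u)=\mathbf n(P)\mathbf n(P)^{\mathsf T}u$. The positions therefore obey (10), and Theorem 2 proves part 2. $\square$

## V. Conclusion

The invariance principle of [1] extends to observation that is shared among channels and non-uniform in time, provided the partially observed sets are stable in the sense of Assumption 1. Attractivity is then uniform in a clock determined by the switching signal. For $d\ge1$ and profiles satisfying (12), the resulting series test cannot be weakened. An exact criterion for each individual signal is not obtained here.

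## Appendix: Proofs of the Main Theorem and Corollaries

### A. Proof of Theorem 1

If $\Omega$ is UGA in the clock, with threshold $K$ for $(r,\varepsilon)$, then Assumption 2 holds vacuously with $\alpha\equiv\lceil K\rceil$.

Conversely, let Assumption 2 hold, and fix $r_0,\varepsilon>0$. Take $T_0,r$ from UGUB, then $T,\delta,\alpha$ from Assumption 2, and then $L,c$ from Lemma 1. Fix an integer $n\ge\max(L,1/c)$, and put $K=\alpha(n)+T_0+T+1$.

Let $\|x(s)\|\le r_0$ and $\mathcal C_\lambda(s,t)\ge K$. The pair is $r$-bounded from $s_0=s+T_0+T$. By (3), $t>s_0$ and $\mathcal C_\lambda(s_0,t)\ge\alpha(n)$. If $\|x(t)\|_\Omega\ge\varepsilon$, then Assumption 2 gives $I\subseteq[s_0+2L,\infty)$ with $\|x\|_\Omega\ge\delta$ on $I$ and
$$E(I^{+L})\le E(I^{+n})<w(I)/n\le c\,w(I).$$
This contradicts (6). $\square$

### B. Proof of Corollary 1

Here $\mu_e\ge1$ from the initial time on, so $O_e(J)\ge A_e(J)=|J|$. Hence $w(I)\ge\min(1,|I|)$, and the clock is $\lfloor t-s\rfloor$. There is no nonempty, non-observing set of channels. Condition (4) only restricts the solutions tested in Definition 2, so WO implies WO of order $d$.

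Take $T,\delta,\alpha$ from (C), and let $\bar f>0$ bound $\|f\|$ on $B_r$. Put $b=\min(1,\delta/(2\bar f))$ and $n'=\lceil n/b\rceil+1$. Apply (C) with $n'$, and let $s$ be the time obtained. On $I=[s,s+b]$ one has $\|x\|_\Omega\ge\delta/2$, and
$$E(I^{+n})\le1/n'<b/n\le w(I)/n .$$
So Assumption 2 holds with $T$, $\delta/2$ and $n\mapsto\alpha(n')$. $\square$

### C. Proof of Corollary 2

Take $T,\delta$ from UULS, and choose $\alpha(n)>2n+1+n(2n+2)H$. Under the premise of Assumption 2, UULS forces $\|x\|_\Omega\ge\delta$ on $[s_0,s']$. By (3), there are non-overlapping intervals $I_k\subseteq[s_0+2n,s']$ of length at least $1$ with $\sum_kw(I_k)>n(2n+2)H$.

Each time lies in at most $2n+2$ of the sets $I_k^{+n}$. Hence $\sum_kE(I_k^{+n})\le(2n+2)H$, and some $k$ has $E(I_k^{+n})<w(I_k)/n$. Assumption 2 holds, and Theorem 1 applies. $\square$

### D. Proof of Corollary 3

Drop the index from $T_k,\tau_k,\sigma_k$. Let $J\subseteq[t_k,t_{k+1}]$ be an interval, and put $A=A_e(J)$. By (P2), $O_e(J)\ge\sigma^{2d}A$.

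Cut $J$ into at most $2T$ cells $Q$ of length at most $1$. On a cell, $\mu_e\ge A_e(Q)$. Jensen's inequality gives $O_e(J)\ge\sum_QA_e(Q)^{2d+1}\ge A^{2d+1}/(2T)^{2d}$. Thus
$$O_e(J)\ge4^{-d}A\max(\sigma,A/T)^{2d}. \tag{17}$$

Let $w=4^{-d}w_k\le1$. Then (P1) and (17) give (W1). For (W2), put $\ell=\max(\sigma,T^{-1/(d+1)})$, so that $w_k\le\ell^d$. If $wA>1$, then $A>\ell^{-d}$. This implies $\max(\sigma,A/T)\ge\ell$, whichever term defines $\ell$. By (17), $O_e(J)\ge4^{-d}\ell^d\ge w$, which is (W2).

If $\sum_kw_k=\infty$, the clock therefore diverges, and Corollary 2 gives convergence. $\square$

## Appendix: Proofs of the Technical Results and of Optimality

### E. Proof of Lemma 1

*Thresholds.* Put $D_Z(u)=\max_{e\in Z}\|u\|_{M_e}$. By compactness of $B_r$, there is $\eta_m>0$ such that
$$u\in B_r,\quad\|u\|_\Omega\ge\delta,\quad D_Z(u)\le\eta_m\quad\Longrightarrow\quad Z\text{ is not observing}. \tag{18}$$
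For nonempty, non-observing $Z$, the set $M_Z$ is nonempty and $D_Z\le\|\cdot\|_{M_Z}$. By compactness again, $\|u\|_{M_Z}\to0$ uniformly on $B_r$ as $D_Z(u)\to0$. Assumption 1 therefore gives, by downward induction, numbers $\eta_m\ge\dots\ge\eta_0>0$ such that
$$D_Z(x(s'))\le\eta_{k-1},\quad\Delta_Z(s',t')\le\eta_{k-1}\quad\Longrightarrow\quad D_Z(x(t'))\le\eta_k . \tag{19}$$
This holds for $1\le k\le m$, all such $Z$, all pairs that are $r$-bounded from $s'$, and all $t'\ge s'$.

*A local inequality.* There is $L\in\mathbb N$ such that, for all $e$, all pairs that are $r$-bounded from some $s_0$, and all $t\ge s_0+2L$,
$$\|x(t)\|_{M_e}\ge\eta_0\quad\Longrightarrow\quad\mu_e(t)^{2d+1}\le L\,E([t-L,t+L]). \tag{20}$$

Otherwise, each $L=n$ yields a pair, a time $t_n$ and a channel that violate (20), and these satisfy (4). The functions $x_n(\cdot+t_n)$ are uniformly bounded and uniformly Lipschitz on $[-n,n]$. Since $\mu_{e,n}\le2$, the outputs $y_n(\cdot+t_n)$, set to zero outside $[-n,n]$, tend to zero in $L^2(\mathbb R)$.

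Pass to a subsequence along which the channel is fixed, the states converge locally uniformly and the outputs converge almost everywhere. Relabelling preserves (4) and $t_n\ge\mathrm{Ini}(x_n)+2n$. The limit $\bar x$ is bounded and has $\|\bar x(0)\|_{M_e}\ge\eta_0$, contrary to Definition 4. This proves (20).

*Summation.* Now take a pair and an interval $I=[s,t]$ as in the lemma. Let $J\subseteq I$ be an interval on which $\|x\|_{M_e}\ge\eta_0$. Cut $J$ into consecutive unit cells $Q$, the last possibly shorter. Since $A_e(Q)\le\mu_e$ on $Q$, (20) gives
$$O_e(Q)\le A_e(Q)\sup_Q\mu_e^{2d}\le\sup_Q\mu_e^{2d+1}\le L\,E(Q^{+L}).$$
Each time lies in at most $2L+2$ of the sets $Q^{+L}$. Hence
$$O_e(J)\le L(2L+2)\,E(I^{+L}). \tag{21}$$

*The cost of each channel before its set is reached.* Choose $c>0$ with $L(2L+2)c<1$ and $c+m\sqrt c\le\eta_0$. Write $w=w(I)$, and suppose that $E(I^{+L})<cw$. In particular, $w>0$.

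Call $e$ *reached* if $\|x\|_{M_e}\le\eta_0$ at some time in $I$, and let $s_e$ be the first such time. If $e$ is not reached, put $s_e=t$. Applying (21) on $[s,s_e)$ gives $O_e([s,s_e])<w$ for every $e$.

This has two consequences. First, every channel with $O_e(I)\ge w$ is reached. By (W1), the reached channels form an observing set. Second, (W2) gives $A_e([s,s_e])\le1/w$. By the Cauchy–Schwarz inequality,
$$\int_s^{s_e}a_e\|y\|\le\big(A_e([s,s_e])\,E(I)\big)^{1/2}\le\sqrt c\qquad\text{for every }e. \tag{22}$$

*Reached sets are not left.* List the reached channels as $e_1,\dots,e_\nu$ in nondecreasing order of $s_e$, and put $Z_k=\{e_1,\dots,e_k\}$. The claim is that
$$D_{Z_k}(x(s_{e_k}))\le\eta_{k-1},\qquad1\le k\le\nu .$$
This is clear for $k=1$. Suppose that it holds for some $k<\nu$. By (18), $Z_k$ is not observing. Every $e\notin Z_k$ has $s_e\ge s_{e_{k+1}}$, so (22) yields
$$\Delta_{Z_k}(s_{e_k},s_{e_{k+1}})\le c+m\sqrt c\le\eta_0 .$$
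By (19), $D_{Z_k}(x(s_{e_{k+1}}))\le\eta_k$. At that time the distance to $M_{e_{k+1}}$ is at most $\eta_0$, so the claim holds for $k+1$.

For $k=\nu$, the claim and (18) show that the reached channels do not form an observing set. This is a contradiction. $\square$

### F. Proof of Proposition 2

*a)* Let $\bar x$ be as in Definition 4, and choose $r$ with $\|\bar x\|\le r-2$. Suppose that $\|\bar x(0)\|_{M_e}=2\eta>0$. Put $Q_n=[t_n-1,t_n+1]$ and $E_n=\int_{Q_n}\|y_n\|^2$, so that $E_n\to0$. For large $n$, $\|x_n\|\le r-1$ on $Q_n$ and $\|x_n(t_n)\|_{M_e}\ge\eta$.

Let $\xi_n$ solve $\dot\xi=f_0(\cdot,\xi)$ with $\xi_n(t_n)=x_n(t_n)$. By (8) and Gronwall's inequality, $\|x_n-\xi_n\|\le C'\sqrt{E_n}$ in $Q_n$ as long as $\xi_n$ stays in $B_r$. For large $n$, this bound therefore holds on all of $Q_n$.

Let $F_n\subseteq Q_n$ be the set on which $e$ is active, so that $|F_n|=\mu_{e,n}(t_n)\le2$. By (9), (8) and the Lipschitz property of $h_e$,
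$$\kappa|F_n|^{2d+1}\le2\int_{F_n}\|h_e(\cdot,x_n)\|^2+2\int_{F_n}\|h_e(\cdot,x_n)-h_e(\cdot,\xi_n)\|^2\le C''E_n .$$
This contradicts (4) for large $n$.

*b)* It suffices to verify a). After a time shift, the solutions $\xi$ in a) form a compact family. By invariance, their values lie in a compact set disjoint from $M_e$.

Put $g=h_e\circ\xi$. There is a uniform $\kappa_1>0$ such that, at each time, some component of some $g^{(k)}$ with $k\le d$ has modulus at least $2\kappa_1$. For $d=0$, this gives (9).

Let $d\ge1$. The derivatives of $g$ up to order $d+1$ are uniformly bounded. The interval therefore splits into a bounded number of pieces, on each of which one such component has modulus at least $\kappa_1$.

The sublevel estimate [19] states that if a smooth real function satisfies $|\phi^{(k)}|\ge\kappa_1$ on an interval, with $k\ge1$, then $|\{|\phi|\le\rho\}|\le c_k(\rho/\kappa_1)^{1/k}$ there. Pieces with $k=0$ contribute nothing when $\rho<\kappa_1$. Hence $|\{\|g\|\le\rho\}|\le C\rho^{1/d}$ for $\rho<\kappa_1$, and for all $\rho$ after enlarging $C$. Taking $\rho=(|F|/(2C))^d$ gives $\int_F\|g\|^2\ge\rho^2|F|/2$, which is (9). $\square$

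### G. Proof of Theorem 2

*Part 1.* Put $g(t,u)=\|u\|\,|\cos\varphi|^d$, and let $y$ have entries $\sqrt{b_e}\,g(t,z_e)$. Both $G$ and $g$ are positively homogeneous of degree one in $u$ and Lipschitz on the unit circle. They are therefore globally Lipschitz, uniformly in $t$. Moreover, $G$ is odd, $u^{\mathsf T}G=g^2$ and $\|G\|\le g$.

For constant $z^*\in M_Z$,
$$\frac12\frac d{dt}\|z-z^*\|^2=-k_v\sum_{e\in Z}b_e\,g(t,z_e)^2-k_v\sum_{e\notin Z}b_e(z_e-z_e^*)^{\mathsf T}G(t,z_e). \tag{23}$$
For $Z=\mathcal E$, this gives boundedness, UULS and the energy bound. For general $Z$, the right side is at most $C\sum_{e\notin Z}a_e\|y\|$ on bounded sets. Taking for $z^*$ the projection of $z(s)$ on $M_Z$ gives Assumption 1. Finally, (11) allows Proposition 2(a) to be applied with $f_0=0$ and $h_e=g(t,z_e)$.

*Part 2.* Sufficiency follows from Corollary 3. For necessity, let $\sum_kw_k<\infty$. A signal and a non-convergent solution are constructed together. All constants are independent of $k$, and the graph is empty unless stated otherwise.

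*Step 1 – Two kinds of pulse.* While only the edge $\{1,2\}$ is active, $z_1+z_2$ and the other positions are constant. Write $z_1-z_2=\rho\,\mathbf n(\psi)\ne0$, $v=P-\psi-\pi/2$ and $\kappa_0=2k_vb_{12}$. Then
$$\frac d{dt}\ln\rho=-\kappa_0|\sin v|^{2d},\qquad\dot\psi=\kappa_0\Psi(v),\qquad\Psi(v)=|\sin v|^{d-1}\sin v\,\cos v .$$
Both right sides are $\pi$-periodic in $v$, and $\Psi$ is odd.

Let $Q$ be a unit interval, and let $\psi_0$ be the angle at its start. Then $Q$ contains an interval of length $1/2$ on which $P$ is affine. Since $\omega_0\ge6\pi$, the middle third of that interval contains a time $t_*$ with $P(t_*)-\psi_0-\pi/2\in\pi\mathbb Z$. For $|t-t_*|\le1/6$, write $P(t)-P(t_*)=\omega_0\varsigma$, where $\varsigma=\pm(t-t_*)$.

Let $\ell\le1/12$. A *neutral pulse* activates $\{1,2\}$ for $|\varsigma|\le\ell/2$. A *turning pulse* activates it for $\ell\le\varsigma\le2\ell$. The last instant of each pulse is excluded, for right-continuity.

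During either pulse, take $v=\omega_0\varsigma-(\psi-\psi_0)$, which is correct modulo $\pi$. Since $|\Psi|\le1$, one has $|v|\le(2\omega_0+\kappa_0)\ell$. It follows that $|\psi-\psi_0|=O(\ell^{d+1})$ and that $\ln\rho$ changes by $O(\ell^{2d+1})$. On this range of $v$, $\Psi$ has Lipschitz constant $O(\ell^{d-1})$. The total change of $\psi$ is therefore
$$\kappa_0\int_{\text{pulse}}\Psi(\omega_0\varsigma)\,d\varsigma+O(\ell^{2d+1}).$$
Consequently there are $\ell_0,c_1,C_1>0$ such that, for $\ell\le\ell_0$:

- either pulse changes $\ln\rho$ by at most $C_1\ell^{2d+1}$;
- a neutral pulse changes $\psi$ by at most $C_1\ell^{2d+1}$;
- a turning pulse increases $\psi$ by an amount in $[c_1\ell^{d+1},\,C_1\ell^{d+1}]$.

*Step 2 – One window.* For $i=1,2$, let $z^{(i)}$ be the configuration with agent $i$ at $\mathbf n(0)$ and all other agents at the origin. Let $\mathcal G_i$ be the complete graph on the vertices other than $i$. By (23), $\|z-z^{(i)}\|$ does not increase under $\mathcal G_i$.

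Suppose that $\|z(t_k)-z^{(i)}\|\le1/4$. The claim is that, for large $k$, the signal on $[t_k,t_{k+1})$ can be chosen to satisfy (P1), (P2) and
$$\|z(t_{k+1})-z^{(i')}\|\le\|z(t_k)-z^{(i)}\|+C_2w_k\quad\text{for some }i'\in\{1,2\}. \tag{24}$$

Drop the index from $T_k,\tau_k,\sigma_k$. Use $\mathcal G_i$ on the first third of the window. At the end of that third, $1/2\le\|z_1-z_2\|\le2$. The middle third contains $\lfloor T/3\rfloor\ge T/6$ non-overlapping unit intervals, each of which can carry one pulse.

*Case A: the first term in (7) is the minimum.* Let $\ell=6\max(\sigma,\tau/T)$. By (12), $\ell\le6\tau$. Hence $(\ell/6)^{2d+1}\le w_k$, and $\ell\le\ell_0$ for large $k$.

Apply $\nu=\lceil\tau/\ell\rceil$ neutral pulses of length $\ell$. They fit, because $\tau/\ell\le T/6\le\lfloor T/3\rfloor$. The edge $\{1,2\}$ is then active for a total time $\nu\ell\in[\tau,7\tau]$, and together with $\mathcal G_i$ it connects all vertices. Both $\ln\rho$ and $\psi$ change by at most $7C_1\tau\ell^{2d}=O(w_k)$. This gives (24) with $i'=i$.

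*Case B: the second term in (7) is the minimum.* Let
$$\ell=\beta_0\max(\sigma,T^{-1/(d+1)})=\beta_0w_k^{1/d},\qquad\beta_0=\max\big(1,(6\pi/c_1)^{1/(d+1)}\big).$$
Again $\ell\le\ell_0$ for large $k$. Apply turning pulses of length $\ell$, and stop after the first one at whose end $\psi$ has increased by at least $\pi$. They fit, because $(T/6)\,c_1\ell^{d+1}\ge\pi$.

At most $1+\pi/(c_1\ell^{d+1})$ pulses are used. So $\ln\rho$ changes by $O(\ell^d)=O(w_k)$, and the total rotation exceeds $\pi$ by at most $C_1\ell^{d+1}=O(w_k)$. Since $z_1+z_2$ is unchanged, agents $1$ and $2$ have exchanged places up to an error $O(w_k)$. This exchange is an isometry that takes $z^{(i)}$ to $z^{(3-i)}$.

Use $\mathcal G_{3-i}$ on the last third. This gives (24) with $i'=3-i$. Every edge of $\mathcal G_1\cup\mathcal G_2$ has been active for at least $T/3\ge\tau$. This union is connected, because $N\ge3$.

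In both cases (P1) holds. So does (P2), because $\ell\ge\sigma$ and $T/3\ge1\ge\sigma$.

*Step 3 – All windows.* Choose $k_0\ge1$ so that Step 2 applies for all $k\ge k_0$ and $C_2\sum_{k\ge k_0}w_k\le1/4$. Use the complete graph on $[0,t_{k_0})$. Since (10) is globally Lipschitz, it can be solved backwards on this interval from $z(t_{k_0})=z^{(1)}$.

By (24) and induction, $z(t_k)$ is within $1/4$ of $z^{(1)}$ or $z^{(2)}$ for all $k\ge k_0$. Hence $\|z_1(t_k)-z_2(t_k)\|\ge1/2$ for these $k$. The signal has finitely many switches in each window and has the required profile, but $z$ does not converge to $\Omega$. $\square$
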